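# Scaling Law of the Irreducible Tuning Bias in Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing one of $M$ conformal scores on the $n$ calibration points can shift coverage by order $\sqrt{\log M/n}$. We ask how much of this tuning bias can be removed afterwards, by keeping the tuned score and choosing a better threshold from the same data. We assume i.i.d. data, continuous scores, and thresholds that stay away from the trivial extremes. Fix a measure of set size before the calibration data are drawn. A tuner has *slack* $\Delta$ if no candidate set of equal or smaller size covers more than $\Delta$ additional calibration points. We prove that the worst-case bias which no threshold rule can remove has order
$$\min\Big\{\sqrt{\tfrac{\log M}{n}},\ \tfrac{(1+\Delta)\log M}{n}\Big\},$$
up to powers of $\log n$. For exact size minimization, an explicit randomized rule therefore turns the square-root law into a linear one, with no further assumption on the distribution. For unrestricted tuners, no consistent threshold rule improves even the leading constant when $1\ll\log M\ll n$, although the tuner is deterministic and fully known. The upper bound rests on a rigidity theorem: all nearly smallest sets have almost the same true coverage, even when all of them overfit.

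## 1 Introduction

Conformal prediction turns a score into a prediction set by thresholding it at an empirical quantile (Vovk et al., 2005). Its guarantee requires the score to be fixed before the calibration data are seen. In practice the score is often tuned to make the sets small. Examples include RAPS (Angelopoulos et al., 2021), SAPS (Huang et al., 2024), and selection among several predictors (Yang & Kuchibhotla, 2025).

Zeng et al. (2025) studied what happens when one sample serves for both tuning and calibration. They named the resulting coverage error the *tuning bias* and bounded it by order $\sqrt{\log M/n}$ for $M$ candidates. The remedies they discuss are more data and a smaller parameter space. A third remedy would cost neither: keep the tuned score, estimate its bias, and move the threshold to compensate.

In this work, we determine how far this remedy can go. The answer depends on a quantity absent from the parametric law, namely how accurately the tuner minimizes set size. Exact minimizers and arbitrary tuners have worst-case biases of the same order. Yet the bias of an exact minimizer can be reduced to roughly its square, while that of an arbitrary tuner cannot be reduced in the worst case.

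Our results assume i.i.d. data, finitely many continuous scores, and a size function that does not depend on the calibration sample. The contributions are as follows.

- We determine the irreducible bias up to logarithms, for every optimization slack and for thresholds in a fixed nontrivial range of ranks (Theorem 4.1). A slack of about $\sqrt{n/\log M}$ points already makes the full square-root rate irreducible.
- We prove that the true coverages of all sets within $D$ points of optimality lie in an interval of expected length $\widetilde O(D\log M/n)$ (Theorem 4.2). Uniform convergence gives only the square-root rate.
- We construct one randomized threshold rule with coverage gap $\widetilde O((1+\Delta)\log M/n)$. It does not need to know the tuner or its slack (Theorem 4.3).
- For unrestricted tuners and $1\ll\log M\ll n$, we show that making no correction is asymptotically minimax among consistent threshold rules (Theorem 4.6).

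## 2 Background

**Conformal prediction.** Let $Z=(X,Y)\sim P$, and let $\mathcal D=(Z_1,\dots,Z_n)$ be an i.i.d. calibration sample. The candidate scores are $S^\lambda$, $\lambda\in\Lambda$, with $|\Lambda|=M\ge2$. We write $\mathcal P$ for the class of all $P$ under which each $S^\lambda(Z)$ has a continuous distribution function.

The set $\mathcal C^\lambda_t=\{z:S^\lambda(z)\le t\}$ predicts $\{y:(x,y)\in\mathcal C^\lambda_t\}$ at the input $x$. Let $N(E)$ count the calibration points in $E$, and let $q^\lambda_j$ be the $j$-th smallest calibration score under $\lambda$. We use $P_n$ for the empirical measure and $Pf$ for $\int f\,dP$. Fix $\alpha\in(0,1)$ and put
$$p=1-\alpha,\qquad k=\lceil(n+1)p\rceil,\qquad d=\log(Mn),\qquad \varepsilon=\sqrt{d/n}.$$
Positive constants $c,C,n_0$ depend only on $\alpha$, and $c,C$ may change between lines. We always assume $n\ge n_0$.

For a fixed $\lambda$, the threshold $q_k^\lambda$ gives coverage $k/(n+1)$.

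**Parameter tuning.** A *tuner* selects $\hat\lambda$ from $\mathcal D$. For a threshold $T$, write
$$Q=P(\mathcal C^{\hat\lambda}_T),\qquad \operatorname{CovGap}_P(T)=|\mathbb EQ-p|.$$
This differs from the tuning bias of Zeng et al. (2025) by at most $1/(n+1)$.

A *size function* $v(\lambda,t)$ is real-valued, strictly increasing in $t$, and fixed before $\mathcal D$ is drawn. For residual scores, it can be the interval width. In classification, it can be the average set size on independent unlabeled inputs, plus a small positive multiple of $t$. The *exact minimizer* selects $\arg\min_\lambda v(\lambda,q^\lambda_k)$, breaking ties by index.

**Definition 2.1 (Slack).** A tuner has slack $\Delta\in\{0,\dots,n\}$ if, almost surely under every $P\in\mathcal P$,
$$v(\lambda,t)\le v(\hat\lambda,q_k^{\hat\lambda})\quad\Longrightarrow\quad N(\mathcal C^\lambda_t)\le k+\Delta\qquad\text{for all }\lambda,t.$$

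The exact minimizer has slack $0$, and every tuner has slack $n$.

**Definition 2.2 (Recalibration rule).** Let $k_-=\lceil k/2\rceil$ and $k_+=k+\lfloor\alpha n/2\rfloor$. A recalibration rule is a possibly randomized function $T$ of $(\mathcal D,\hat\lambda)$ such that
$$q^{\hat\lambda}_{k_-}\le T\le q^{\hat\lambda}_{k_+}.$$

*Remark 2.3.* Some restriction on $T$ is necessary, because outputting all labels with probability $p$ and none otherwise has zero coverage gap. Apart from the range restriction, the rule is arbitrary. It may use full knowledge of the tuner and unlimited computation.

## 3 Motivating Example

### 3.1 Tuning Bias of Size Minimization

Suppose the $M$ scores are independent and uniform, and $v(\lambda,t)=t$. The coverage of the exact minimizer is then the minimum of $M$ independent $\operatorname{Beta}(k,n+1-k)$ variables. For $\log M\le n$, its mean falls short of $p$ by order $\sqrt{\log M/n}$.

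If instead all scores coincide, there is no tuning bias. A fixed change of level cannot serve both cases, so the correction has to be learned.

### 3.2 Intuitive Explanation

Cross-validation estimates the coverage of a set tuned on fewer than $n$ points. To use it, we must know that this set has nearly the same coverage as the deployed one. Uniform convergence bounds the difference only by order $\varepsilon$, which is as large as the bias itself.

Optimization supplies a second factor of $\varepsilon$. The identity of the winning set carries $O(d)$ nats of information, so conditioning on it changes the density of one sample point by about $\varepsilon$. A rival can exceed the winner's true coverage only through this change, integrated over the region where the two sets disagree. We show that close rivals disagree with the winner on an expected fraction of only about $\varepsilon$ of that change. The product is $\varepsilon^2=d/n$.

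## 4 Theoretical Results

We first state the scaling law. Section 4.2 gives the upper bound and its applications, and Section 4.3 gives the lower bounds.

### 4.1 Problem Formulation

A *tuning problem* consists of a sample space, $M$ scores, a size function and a tuner. Define the irreducible tuning bias by
$$\operatorname{IrrBias}(n,M,\Delta)=\sup_{\substack{\text{tuning problems}\\ \text{with slack }\Delta}}\ \ \inf_{T}\ \ \sup_{P\in\mathcal P}\operatorname{CovGap}_P(T),$$
where $T$ ranges over recalibration rules. The rule is chosen after the tuner is known.

**Theorem 4.1 (Scaling law).** *For $2\le M\le e^n$ and $0\le\Delta\le n$,*
$$c\min\Big\{\sqrt{\tfrac{\log M}n},\ \tfrac{(1+\Delta)\log M}n\Big\}\le\operatorname{IrrBias}(n,M,\Delta)\le C\min\Big\{\sqrt{\tfrac{\log M}n},\ \tfrac{(\Delta+\log n)\log(Mn)\log n}n\Big\}.$$

The two sides differ by a factor of at most $C\log^3n$. The first upper bound is the known one for $T=q_k^{\hat\lambda}$ (Yang & Kuchibhotla, 2025; Zeng et al., 2025). The second is Theorem 4.3, and the lower bound is Theorem 4.5.

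### 4.2 Removable Bias under Accurate Tuning

For an integer $D\ge1$, let $\mathcal N_D$ consist of the sets $\mathcal C^\lambda_t$ with the following two properties:

- the set contains at least $k-D$ calibration points;
- no candidate set of size at most $v(\lambda,t)$ contains more than $k+D$ calibration points.

**Theorem 4.2 (Rigidity of nearly smallest sets).** *For every size function, every $P\in\mathcal P$ and every $D\ge1$,*
$$\mathbb E\sup_{\mathcal C,\mathcal C'\in\mathcal N_D}|P(\mathcal C)-P(\mathcal C')|\le C\,\frac{D\log(Mn)\log n}{n}.$$

Appendix B contains the proof. There is no margin condition, and the population optimum need not be unique.

**The rule.** Put $m=\lceil128\alpha^{-2}\log n\rceil$ and $w=(k_+-k)/n$. For a subsample $\mathcal D'$, let $\mathcal M(\mathcal D')$ be the smallest candidate set that misses at most $n-k$ of its points, with ties broken by index.

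1. Draw $m$ independent uniformly random subsamples $\mathcal D'\subset\mathcal D$ of size $n-m+1$.
2. In each, compute the fraction of points $z\in\mathcal D'$ with $z\notin\mathcal M(\mathcal D'\setminus z)$. Let $\hat b$ be the average of these fractions, minus $\alpha$.
3. Let $\pi$ be $\hat b/w$ clipped to $[0,1]$. Use $T=q^{\hat\lambda}_{k_+}$ with probability $\pi$, and $T=q_k^{\hat\lambda}$ otherwise.

The rule uses a number of operations and evaluations of $v$ that is polynomial in $n$ and $M$. It is run once, and only $(\hat\lambda,T)$ is needed at test time.

**Theorem 4.3 (Recalibration).** *For every tuner with slack $\Delta$ and every $P\in\mathcal P$, this rule satisfies*
$$\operatorname{CovGap}_P(T)\le C\,\frac{(\Delta+\log n)\log(Mn)\log n}{n}.$$
*Moreover, $\mathbb P(T\ne q_k^{\hat\lambda})\le C\varepsilon$ and $\mathbb E|Q-p|\le C\varepsilon$.*

Appendix C contains the proof. The last bound shows that the small bias is not obtained by averaging large errors of opposite sign.

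**Application to score selection and grid search.** Taking $\Delta=0$ covers selection of the shortest residual interval. It also covers grid search for RAPS, SAPS or aggregation weights, provided set size is evaluated on independent unlabeled inputs.

**Corollary 4.4.** *Suppose $r$ parameters each range over at most $n$ grid values, and are tuned by exact minimization of a size function. Then the rule has coverage gap at most $Cr\log^3n/n$ for every $P\in\mathcal P$.*

This follows from $M\le n^r$. The corresponding bound without correction has order $\sqrt{r\log n/n}$.

### 4.3 Irreducible Bias under Inaccurate Tuning

**Theorem 4.5 (Lower bound).** *For $2\le M\le e^n$ and $0\le\Delta\le n$, there is a tuning problem with a deterministic, permutation-invariant tuner of slack $\Delta$ in which every recalibration rule satisfies*
$$\sup_{P\in\mathcal P}\operatorname{CovGap}_P(T)\ge c\min\Big\{\sqrt{\tfrac{\log M}n},\ \tfrac{(1+\Delta)\log M}n\Big\}.$$

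Without a bound on the slack, we also obtain the exact constant.

**Theorem 4.6 (No correction is minimax).** *Let $n,M\to\infty$ with $\log M=o(n)$, and put $\sigma_n=\sqrt{2\alpha(1-\alpha)\log M/n}$.*

*(a) Uniformly over tuning problems and $P\in\mathcal P$, the threshold $q_k^{\hat\lambda}$ has coverage gap at most $(1+o(1))\sigma_n$.*

*(b) There is a sequence of problems with deterministic tuners such that every sequence of threshold rules that is consistent, meaning $\sup_{P\in\mathcal P}\mathbb E|Q-p|\to0$, satisfies*
$$\sup_{P\in\mathcal P}\operatorname{CovGap}_P(T)\ge(1-o(1))\sigma_n.$$

The proofs are in Appendices D–F. In both constructions, the data carry an instruction to the tuner, spread over a feature that the scores ignore. The instruction for a sample can be read from all $n$ of its points and from no fewer. Knowing the tuner then reveals nothing beyond the choice it made.

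## 5 Discussion of Potential Solutions

**Optimizing more accurately.** Stopping a search early may reduce overfitting. Theorem 4.1 identifies a cost on the other side. In the worst case, each point of slack adds about $\log M/n$ of bias that cannot be corrected, until the square-root rate is reached.

**Avoiding the large jump.** Our rule makes a large correction with small probability. One may prefer a small correction on every run. This also improves the exponent when the slack is small.

**Proposition 5.1.** *In the setting of Theorem 4.3, let $T=q^{\hat\lambda}_{k+\lfloor nw\pi\rfloor}$. Then*
$$\operatorname{CovGap}_P(T)\le C(d/n)^{3/4}+C(\Delta+\log n)\,d\log n/n.$$

Appendix C contains the proof.

## 6 Related Works

**Conformal prediction.** Yang & Kuchibhotla (2025), Bai et al. (2022) and Zeng et al. (2025) control data reuse by uniform convergence, which gives square-root rates. The closest positive result is due to Liang et al. (2024). They obtain finite-sample validity after size-based selection by including a hypothesized test label in the selection. Their output is generally not a sublevel set of the selected score with a single threshold, so our lower bounds do not apply to it. The same holds for jackknife+ (Barber et al., 2021). Other approaches use an independent tuning split (Wu et al., 2026) or private training (Cho & Awan, 2026).

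**Stability and selection bias.** Kearns & Ron (1999) bound leave-one-out error for empirical risk minimization at the uniform-convergence rate. We use their idea of comparing it with training error from one side. Caponnetto & Rakhlin (2006) show that near-minimizers over Donsker classes become close asymptotically. Theorem 4.2 gives a finite-sample linear rate for their coverages in the size-minimization problem. Its proof is related to isolation lemmas (Mulmuley et al., 1987). It uses the entropy bound for conditioned samples of Csiszár (1984), and weighted disagreement in the spirit of Talagrand (1995). Resampling corrections for selection bias appear in Tibshirani & Tibshirani (2009).

**Impossibility results.** Gastpar et al. (2024) prove limits on estimating generalization error in overparameterized settings. Here uniform convergence holds, and the obstruction concerns the bias. Bian & Barber (2023) use modular sums to build algorithms with poor training-conditional coverage. Our tuner uses the classical device of a separate additive secret sharing for each authorized set (Benaloh & Leichter, 1988). This application of it was suggested by the ad hoc protocols of Beimel et al. (2016).

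## 7 Conclusion

For finitely many continuous scores, the part of the tuning bias that survives recalibration obeys its own worst-case scaling law. It is linear in $\log M/n$, up to logarithms, when the tuner accurately minimizes a fixed size function. It rises to the full square-root rate as the optimization becomes less accurate.

**Limitation.** The linear rate does not cover likelihood tuning, or sizes averaged over the calibration inputs themselves. It concerns marginal coverage, and the constants are not optimized. The lower-bound tuners are artificial, and at $\Delta=0$ the tuner is not the exact minimizer itself. For small slack, our lower-bound proof uses the range restriction of Definition 2.2. A logarithmic gap remains in Theorem 4.1.

## A Some Useful Facts

We use the following standard results. In the first two, the sample size $n'$ lies in $[n/2,2n]$.

**(F1)** For at most $e^{Cd}$ fixed functions $0\le f\le b$, Bernstein's inequality and a union bound give, with probability at least $1-n^{-2}$,
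$$|P_{n'}f-Pf|\le C\big(\varepsilon\sqrt{Pf^2}+b\varepsilon^2\big)\quad\text{for all of them.}$$
When $b=1$, this implies $Pf\le2P_{n'}f+C\varepsilon^2$.

**(F2)** By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sup_{\lambda,t}|P_{n'}(\mathcal C^\lambda_t)-P(\mathcal C^\lambda_t)|\le C\varepsilon$ with probability at least $1-n^{-2}$.

**(F3)** A binomial variable whose mean is at least an integer $B$ is itself at least $B$ with probability at least $1/2$ (Kaas & Buhrman, 1980).

**(F4)** Let $\mathcal A$ be a permutation-invariant event of positive probability, and let $\rho$ be the $P$-density of $Z_1$ given $\mathcal A$. Then
$$P(\rho\log\rho)\le n^{-1}\log(1/\mathbb P(\mathcal A)).$$
Indeed, the conditioned sample has relative entropy $\log(1/\mathbb P(\mathcal A))$ with respect to $P^n$. This is at least the sum of the relative entropies of its $n$ marginals.

## B Proof of Theorem 4.2

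Let $c_0$ be a sufficiently small constant. Every member of $\mathcal N_D$ has $|N-k|\le D$, so (F2) bounds the expectation by $2D/n+C\varepsilon$. This proves the theorem if $D\varepsilon>c_0$. From now on, $D\varepsilon\le c_0$. We will also use $1/\varepsilon\le\varepsilon n$.

### B.1 Reduction to an ordered finite family

Let $G=Mn^4$. For each $\lambda$ and $1\le i<G$, take the set $\mathcal C^\lambda_t$ with the smallest $t$ for which $P(\mathcal C^\lambda_t)=i/G$. Order these sets by size, breaking ties by $\lambda$, and append the whole sample space. Call this indexed family $(\mathcal G,\prec)$. It has at most $e^{4d}$ members.

Put $k_0=k-D-1$ and $B=2D+2$, and define
$$\mathcal N=\{E\in\mathcal G:\ N(E)\ge k_0,\ \ N(E')<k_0+B\text{ for all }E'\preceq E\}.$$
With probability at least $1-Mn^2/G=1-n^{-2}$, no score has two observations in the same grid cell. On this event, rounding down the threshold of a member of $\mathcal N_D$ loses at most one point and does not increase size. It therefore produces a member of $\mathcal N$, and it changes coverage by at most $1/G$. It suffices to bound the expected range of $P(E)$ over $\mathcal N$.

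A *quota* is a fixed integer-valued function $\kappa:\mathcal G\to[k_0,k_0+B]$. Its *leader* $R^\kappa$ is the first $E$ with $N(E)\ge\kappa(E)$. We define leaders in the same way for other samples and for shifted quotas. Two properties are immediate.

- **(M1)** Deleting points outside the leader leaves it the leader.
- **(M2)** Adding $j$ points inside the leader, and raising the quota by $j$, leaves it the leader.

**Lemma B.1.** *Let $0\le j\le1/\varepsilon$. Consider $n+j$ i.i.d. points with quota $\kappa$, or $n-j$ points with quota $\kappa-j$. With probability at least $1-n^{-2}$, the leader $R$ satisfies $|P(R)-p|\le C_1\varepsilon$.*

*Proof.* The quota divided by the sample size is within $C\varepsilon$ of $p$. The leader meets its quota, so (F2) gives the lower bound. Its predecessor for the same score fails its quota and has mass $P(R)-1/G$, which gives the upper bound. If $R$ is the whole space, use the last grid set of any score as predecessor. ∎

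Call $E$ *central* if $|P(E)-p|\le C_1\varepsilon$. For small $c_0$, central sets have mass in $[p/2,1-\alpha/2]$.

### B.2 The leader survives changes aimed at it

**Lemma B.2.** *Fix a quota $\kappa$, write $R=R^\kappa(\mathcal D)$, and let $1\le j\le1/\varepsilon$. For each central $E$, let $g_E$ be a fixed probability density with respect to $P$, with $Pg_E^2\le C$ and $g_E\le C/\varepsilon$.*

*(a) Suppose $g_E$ vanishes on $E$. Add $j$ independent points drawn from $g_R$. With probability at least $1-Cj\varepsilon$, the set $R$ is central and remains the leader for $\kappa$.*

*(b) Suppose $g_E$ vanishes outside $E$. Draw $j$ indices independently with probabilities proportional to $g_R(Z_i)$. With probability at least $1-Cj\varepsilon$, the set $R$ is central, the indices are distinct, and deleting them leaves $R$ the leader for $\kappa-j$.*

An undefined draw counts as a failure.

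*Proof.* (a) Let $n'=n+j$, and let $R'$ be the leader of $n'$ i.i.d. points from $P$. By (M1), the success probability equals
$$\sum_{E\text{ central}}\mathbb E\Big[\mathbf 1\{R'=E\}\prod_{i=n+1}^{n'}g_E(Z_i)\Big].$$
By symmetry, the product may be replaced by its average $U_E$ over all ordered $j$-tuples of distinct indices. Subtracting the tuples with a repeated index from the sum over all tuples gives
$$U_E\ge(P_{n'}g_E)^j\Big(1-\frac{j^2P_{n'}g_E^2}{n'(P_{n'}g_E)^2}\Big).$$
Apply (F1) to $g_E$ and $g_E^2$. Except with probability $Cn^{-2}$, all central $E$ satisfy $|P_{n'}g_E-1|\le C\varepsilon$ and $P_{n'}g_E^2\le C$. Since $j/n\le\varepsilon$, this gives $U_E\ge1-Cj\varepsilon$. Lemma B.1 completes the proof of (a).

(b) Now let $R'$ be the leader of $Z_1,\dots,Z_{n-j}$ for $\kappa-j$. Write $(n)_j=n(n-1)\cdots(n-j+1)$. By (M2) and symmetry, the success probability equals
$$\frac{(n)_j}{n^j}\sum_{E\text{ central}}\mathbb E\Big[\mathbf 1\{R'=E\}\,(P_ng_E)^{-j}\prod_{i>n-j}g_E(Z_i)\Big],$$
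where the integrand is zero when the product vanishes. Absorb the product into the law of the last $j$ points, so that they have density $g_{R'}$.

Except with probability $Cn^{-2}$, the first $n-j$ points make $R'$ central and satisfy $P_{n-j}g_{R'}\le1+C\varepsilon$. Given such points, the mean of $P_ng_{R'}$ is at most
$$1+C\varepsilon+(j/n)Pg_{R'}^2\le1+C\varepsilon.$$
By Jensen's inequality, the conditional mean of $(P_ng_{R'})^{-j}$ is at least $1-Cj\varepsilon$. Finally, $(n)_j/n^j\ge1-j^2/n\ge1-j\varepsilon$. ∎

### B.3 No close rival has much larger coverage

Define
$$e_\kappa=\max\{P(E')-P(R^\kappa):\ E'\preceq R^\kappa,\ N(E')\ge k_0\}\ge0.$$

**Lemma B.3.** *For every quota and every $x\in(0,1]$, $\ \mathbb P(e_\kappa>x)\le CB\varepsilon^2/x$. Consequently, $\mathbb Ee_\kappa\le CB\varepsilon^2\log n$.*

*Proof.* Write $R=R^\kappa$. Call $E$ *frequent* if $\mathbb P(R=E)\ge e^{-6d}$. The leader is frequent with probability at least $1-n^{-2}$.

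*Step 1: weights.* For frequent $E$, let $\rho_E$ be the density of $Z_1$ given $R=E$, and put $a_E=\min\{|\rho_E-1|,1\}$. For other $E$, put $a_E=0$. We have
$$\rho\log\rho-\rho+1\ge\tfrac13\min\{|\rho-1|^2,|\rho-1|\}.$$
So (F4) gives, for frequent $E$,
$$Pa_E^2\le C\varepsilon^2,\qquad P(|\rho_E-1|-a_E)\le C\varepsilon^2.\tag{1}$$

*Step 2: averaging the optimality condition.* Fix a frequent $E$ and any $E'\prec E$. On the event $R=E$, we have $N(E')-N(E)\le B$. Taking conditional expectations gives $P[\rho_E(\mathbf 1_{E'}-\mathbf 1_E)]\le B/n$. With (1), this yields the deterministic inequality
$$P(E')-P(E)\le CB\varepsilon^2+P(a_E\mathbf 1_{E'\setminus E})+P(a_E\mathbf 1_{E\setminus E'}).\tag{2}$$

For central $E$, define densities
$$g_E^-\propto(a_E+\varepsilon)\mathbf 1_{E^c},\qquad g_E^+\propto(a_E+\varepsilon)\mathbf 1_E.$$
By (1) and centrality, both normalizing constants lie in $[c\varepsilon,C\varepsilon]$. Hence these densities satisfy the assumptions of Lemma B.2, and $a_E\le C\varepsilon(g_E^-+g_E^+)$.

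Call $E'$ a *rival* if $E'\prec R$ and $N(E')\ge k_0$. For central $R$, put
$$u^-=\max_{\text{rivals }E'}P(g_R^-\mathbf 1_{E'}),\qquad u^+=\max_{\text{rivals }E'}\frac{P_n(g_R^+\mathbf 1_{R\setminus E'})}{P_ng_R^+}.$$
Set both to zero if $R$ is not central or has no rival.

Apply (F1) to all functions $a_E\mathbf 1_{E\setminus E'}$ and $g_E^+$. This bounds the last term of (2) by twice its empirical version plus $C\varepsilon^2$, and gives $P_ng_R^+\le2$. Thus, except with probability $Cn^{-2}$,
$$e_\kappa\le CB\varepsilon^2+C\varepsilon(u^-+u^+).\tag{3}$$

*Step 3: a distant rival would displace the leader.* Suppose $u^-\ge B/j$, and let $E'$ attain the maximum. By (F3), with conditional probability at least $1/2$, at least $B$ of the points added in Lemma B.2(a) fall in $E'$. Then $E'$ meets its quota, and $R$ is no longer the leader.

Suppose instead that $u^+\ge B/j$. With conditional probability at least $1/2$, at least $B$ of the draws in Lemma B.2(b) fall outside the maximizing rival $E'$. If the indices are distinct, $E'$ retains at least $k_0-(j-B)\ge\kappa(E')-j$ points. So the event in Lemma B.2(b) fails.

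Lemma B.2 therefore gives $\mathbb P(u^\pm\ge B/j)\le Cj\varepsilon$ for $j\le1/\varepsilon$. This is trivial for larger $j$. Since $u^\pm\le1$, taking $j=\lceil B/y\rceil$ shows that
$$\mathbb P(u^\pm\ge y)\le CB\varepsilon/y\qquad\text{for all }y>0.$$
Together with (3), this proves the tail bound when $x$ exceeds a large multiple of $B\varepsilon^2$. For smaller $x$ the bound is trivial. Integrating over $(0,1]$ bounds the expectation. ∎

### B.4 Neighboring quotas have similar mean coverage

Let $R_h$ be the leader for the constant quota $h$.

**Lemma B.4.** *For $k_0\le h<k_0+B$, $\ |\mathbb EP(R_{h+1})-\mathbb EP(R_h)|\le C\varepsilon^2$.*

*Proof.* Let $R_*$ be the leader of $Z_2,\dots,Z_n$ for quota $h$. By (M1), $R_h=E$ and $Z_1\notin E$ imply $R_*=E$. By (M2), $R_*=E$ and $Z_1\in E$ imply $R_{h+1}=E$. Using symmetry and independence,
$$\mathbb E[\mathbf 1\{R_h=E\}(1-P_n(E))]\le(1-P(E))\,\mathbb P(R_*=E),$$
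$$P(E)\,\mathbb P(R_*=E)\le\mathbb E[\mathbf 1\{R_{h+1}=E\}P_n(E)].$$
For central $E$, it follows that
$$\mathbb P(R_h=E)-\mathbb P(R_{h+1}=E)\le C\,\mathbb E\big[(\mathbf 1\{R_h=E\}+\mathbf 1\{R_{h+1}=E\})\,|P_n(E)-P(E)|\big].$$
Sum the positive parts and apply (F2) and Lemma B.1. The laws of $R_h$ and $R_{h+1}$ are then within $C\varepsilon$ in total variation. Both give mass at least $1-n^{-2}$ to sets with $|P(E)-p|\le C_1\varepsilon$, which proves the lemma. ∎

### B.5 Completion of the proof

Put
$$b_-=P(R_{k_0}),\qquad b_+=P(R_{k_0+B})+e_{k_0+B}.$$
Every quota satisfies $R_{k_0}\preceq R^\kappa\preceq R_{k_0+B}$, and every member of $\mathcal N$ precedes $R_{k_0+B}$. All these sets contain at least $k_0$ points, so all have coverage at most $b_+$. In particular, $L=b_+-b_-\ge0$. Lemmas B.3 and B.4 give $\mathbb EL\le CB\varepsilon^2\log n$.

It remains to control $\Gamma=\max_{E\in\mathcal N}(b_--P(E))_+$, taken to be zero if $\mathcal N$ is empty. We do so with a random quota.

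Fix $x\in(0,1]$ and cut the real line into half-open bins of length $x$. Color each bin light or dark by an independent fair coin. Let $\kappa(E)=k_0$ if $P(E)$ lies in a light bin, and $\kappa(E)=k_0+B$ otherwise.

Consider a sample with $L\le x$ and $\Gamma>2x$, and let $E\in\mathcal N$ attain $\Gamma$. The interval $[b_--x,b_+]$ meets at most three bins, and none of them contains $P(E)$. With probability at least $1/16$, those bins are dark and the bin of $P(E)$ is light.

In that case $R^\kappa\preceq E$. By the definition of $\mathcal N$, we have $N(R^\kappa)<k_0+B$, so $P(R^\kappa)$ must lie in a light bin. Since $P(R^\kappa)\le b_+$, this forces $P(R^\kappa)<b_--x$. Comparing with $R_{k_0}$ gives $e_\kappa>x$.

Apply Lemma B.3 conditionally on the colors to obtain
$$\mathbb P(\Gamma>2x)\le\mathbb P(L>x)+\min\{1,CB\varepsilon^2/x\}.$$
Integration gives $\mathbb E\Gamma\le CB\varepsilon^2\log n$. The range of $P(E)$ over $\mathcal N$ is at most $L+\Gamma$, and $B\le4D$. ∎

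## C Proof of Theorem 4.3 and Proposition 5.1

We may assume that $\varepsilon$ is below a small constant, since the claims are otherwise trivial. Note that $w\ge\alpha/4$ and $m/n\le C\varepsilon^2$. Write $Q_j=P(\mathcal C^{\hat\lambda}_t)$ at $t=q_j^{\hat\lambda}$.

Let $I$ be a uniformly random set of $m$ calibration points. Let $\mathcal M_I=\mathcal M(\mathcal D\setminus I)$, and let $H$ be the fraction of $I$ that $\mathcal M_I$ misses. By symmetry,
$$\mathbb E[\hat b\mid\mathcal D]=\mathbb E[H\mid\mathcal D]-\alpha,\qquad\text{so}\qquad\mathbb E\hat b=p-\mathbb EP(\mathcal M_I).$$
By (F2), $|P(\mathcal M_I)-p|\le C\varepsilon$ with probability at least $1-n^{-2}$. In particular, $\mathbb E\hat b\le C\varepsilon$.

*Step 1: the mean of $\hat b$.* The set $\mathcal M_I$ contains exactly $k-m$ points of $\mathcal D\setminus I$. Since $v$ is strictly increasing, no set of equal or smaller size contains more of them. Hence $\mathcal M_I\in\mathcal N_D$ for $D=\max\{m,\Delta\}$. The tuner's uncorrected set also belongs to $\mathcal N_D$. Theorem 4.2 gives
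$$|\mathbb EQ_k+\mathbb E\hat b-p|\le CD\varepsilon^2\log n.\tag{4}$$

*Step 2: clipping from below.* For each subsample $\mathcal D'$, the set $\mathcal M(\mathcal D')$ misses exactly $n-k$ of its points. Let $z$ be one of them. If $\mathcal M(\mathcal D'\setminus z)$ contained $z$, it would be feasible for $\mathcal D'$. Since $\mathcal M(\mathcal D')$ is feasible for $\mathcal D'\setminus z$, the two minimizers would coincide, a contradiction.

Thus each such $z$ is also missed when left out, and
$$\hat b\ge(n-k)/n-\alpha\ge-2/n.$$

*Step 3: clipping from above.* Except with probability $n^{-2}$, we have $1-P(\mathcal M_I)\le\alpha+w/4$. Hoeffding's inequality gives
$$\mathbb P(H>\alpha+w/2)\le n^{-2}+e^{-mw^2/8}\le2/n.$$
By the inequalities of Markov and Jensen,
$$\mathbb P\big(\mathbb E[\hat b\mid\mathcal D]>3w/4\big)\le(4/w)\,\mathbb E(H-\alpha-w/2)_+\le C/n.$$
Given $\mathcal D$, the variable $\hat b+\alpha$ averages $m$ independent variables in $[0,1]$. It exceeds its conditional mean by $w/4$ with probability at most $1/n$. So $\mathbb P(\hat b>w)\le C/n$. With Step 2, this gives
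$$|w\,\mathbb E\pi-\mathbb E\hat b|\le C/n,\qquad\mathbb E\pi\le C\varepsilon.\tag{5}$$

*Step 4: the effect of the jump.* By (F2), $|Q_{k_+}-Q_k-w|\le C\varepsilon$ with probability at least $1-n^{-2}$. Therefore
$$|\mathbb EQ-\mathbb EQ_k-w\,\mathbb E\pi|\le C\varepsilon\,\mathbb E\pi+Cn^{-2}\le C\varepsilon^2.$$
Combining this with (4) and (5) bounds the coverage gap. The other two claims follow from (5) and $\mathbb E|Q-p|\le\mathbb E|Q_k-p|+\mathbb E\pi$. ∎

For Proposition 5.1, only Step 4 changes. For fixed $\lambda$ and $j\ge1$, the probability mass between $q_k^\lambda$ and $q_{k+j}^\lambda$ is distributed as the $j$-th of $n$ uniform order statistics. Bernstein's inequality and a union bound give, with probability at least $1-n^{-2}$,
$$|Q_{k+j}-Q_k-j/n|\le C\big(\varepsilon\sqrt{j/n}+\varepsilon^2\big)\qquad\text{for all }0\le j\le n-k.$$
Take $j=\lfloor nw\pi\rfloor$. By (5) and Jensen's inequality, the expected error is at most $C\varepsilon^{3/2}$. ∎

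## D Hiding the Selection Mechanism

For $\theta\in[0,1]$, let $\mu_\theta$ have density $\theta$ on $[0,1]$ and $1-\theta$ on $(1,2]$. Its distribution function is
$$F_\theta=F_0+\theta\psi,\qquad\psi(t)=\max\{0,\min\{t,2-t\}\}.$$
Draw i.i.d. *types* $\theta_1,\dots,\theta_M$ from a prior. Then draw an $n\times M$ matrix $\mathbf s$ with independent entries, those of column $\lambda$ having law $\mu_{\theta_\lambda}$. We regard the columns as scores, with size function $v(\lambda,t)=t$.

An *informed selector* is a random column index that may depend on both $\mathbf s$ and the types. The next lemma shows that one known tuner can imitate two informed selectors.

**Lemma D.1.** *Let $J_+,J_-$ be informed selectors that almost surely satisfy the slack-$\Delta$ condition, with $(\mathbf s,J_+)\overset d=(\mathbf s,J_-)$. For every $\zeta>0$, there is a problem with a deterministic, permutation-invariant tuner of slack $\Delta$ that has the following property.*

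*Each threshold rule $T$ determines one randomized function $\tau(\mathbf s,j)$. For either sign, a run on a suitable random $P\in\mathcal P$ can be coupled with $(\theta,\mathbf s,J_\pm)$ so that, with probability at least $1-\zeta$, the observed scores are within $\zeta$ of $\mathbf s$ up to row order, and*
$$\hat\lambda=J_\pm,\qquad T=\tau(\mathbf s,J_\pm),\qquad|Q-F_{\theta_{J_\pm}}(T)|\le\zeta.$$
*Consequently,*
$$2\sup_{P\in\mathcal P}\operatorname{CovGap}_P(T)\ge\mathbb E[\theta_{J_+}\psi(\tau(\mathbf s,J_+))]-\mathbb E[\theta_{J_-}\psi(\tau(\mathbf s,J_-))]-4\zeta.\tag{6}$$

*Proof.* Identify $\Lambda$ with $\mathbb Z_M$, and take a large integer $K$. A data point consists of three parts:

- a vector of $M$ nonnegative scores;
- an identity $u\in[K]$;
- a share $x_I\in\mathbb Z_M$ for each $n$-element set $I\subset[K]$ containing $u$.

The score $S^\lambda$ reads coordinate $\lambda$ of the vector. This can be viewed as interval selection with response $0$ and absolute residual scores.

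If the $n$ observed identities are distinct and form the set $I$, the tuner adds their shares for $I$. It returns the sum if that index satisfies the slack-$\Delta$ condition. In all other cases, it returns the exact minimizer.

Fix a sign and construct $P$ as follows. Draw the types, and then $K$ independent score vectors $s^{(1)},\dots,s^{(K)}$. For each $n$-element set $I$, run the selector on its rows, in increasing order of identity, to obtain $J_I$. Draw shares $(x_{u,I})_{u\in I}$ uniformly subject to
$$\sum_{u\in I}x_{u,I}=J_I,$$
using independent randomness for each $I$. Finally, $P$ picks $u$ uniformly and outputs $s^{(u)}+\xi$, the identity $u$, and its shares. Here $\xi$ is uniform on $[0,\zeta']^M$, so $P\in\mathcal P$.

Condition on the sampled identities being distinct and forming $I$. The underlying rows, the types and $J_I$ then have the law of $(\mathbf s,\theta,J_\pm)$. For each $I'\ne I$, at most $n-1$ of its shares are observed. These are uniform and independent of the types, the rows, and the shares of other sets. The shares for $I$ are uniform subject to their sum.

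Hence the observed data are generated from $(\mathbf s,J_\pm)$ by a kernel that depends on neither the sign nor the types. Composing this kernel with the tuner and $T$ defines $\tau$.

Choose $K$ large and $\zeta'\le\zeta$ small. With probability at least $1-\zeta$, the following hold together:

- the identities are distinct;
- the noise preserves the relative order of all $nM$ entries;
- each score's distribution function under $P$ is uniformly within $\zeta$ of $F_{\theta_\lambda}$.

The last item follows from the Glivenko–Cantelli theorem and the bounded densities. The slack condition depends only on relative order, so on this event the tuner returns $J_I$. This proves the coupling.

Subtract the two mean coverages. The terms involving $F_0$ cancel because $(\mathbf s,J_+)\overset d=(\mathbf s,J_-)$, which gives (6). ∎

## E Proof of Theorem 4.5

Let $\delta=c_1\sqrt{\log M/n}$ with $c_1$ small, and put
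$$\theta_+=k/n-\delta,\qquad\theta_-=k/n-2\delta.$$
Both lie in $[p/2,1-\alpha/2]$. A tuner with smaller slack also has larger slack, so we may assume $\Delta+1\le\lceil1/\delta\rceil$. It then suffices to prove a lower bound $c(\Delta+1)\delta^2$. Note that $k+\Delta+1\le n$.

*Step 1: columns of ambiguous type.* Let $W$ be the number of entries of a column in $[0,1]$. Call the column a *contender* if $W\ge k$, and let $a_\pm$ be the probability of this under type $\theta_\pm$.

By Stirling's formula, each binomial probability with index in $[k,k+\sqrt n]$ is at least $cn^{-1/2}e^{-Cn\delta^2}$. For small $c_1$, therefore, $a_\pm\ge c_2/M$ for some constant $c_2\in(0,1]$.

Let $\nu_\pm$ be the law of a column of type $\theta_\pm$, given that it is a contender. From $k$ onward, the ratio of consecutive binomial probabilities is at most $1-\delta$. Hence
$$\mathbb E_{\nu_\pm}(W-k)\le1/\delta.\tag{7}$$
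The likelihood ratio has the form $d\nu_+/d\nu_-=Ae^{\beta(W-k)}$, with $0<\beta\le C\delta$. By Jensen's inequality and (7),
$$A=\mathbb E_{\nu_+}e^{-\beta(W-k)}\ge c_3>0.$$
Thus $\nu_+\ge c_3\nu_-$ as measures, where $c_3\le1$.

Give each column type $\theta_\pm$ with probability $c_2/(4Ma_\pm)$, and type $0$ otherwise. A column is then a contender with probability $c_2/(2M)$. The joint law of type and column dominates $c_2c_3/(2M)$ times the product of a fair choice of $\theta_\pm$ and $\nu_-$.

Call a column *marked* when it is drawn from this mixture component. A marked column has law $\nu_-$, and its type is a fair coin independent of its entries.

*Step 2: near ties.* Let $\mathcal E$ be the event that there are exactly two contenders, both are marked, and both satisfy the slack-$\Delta$ condition. The first two requirements have probability
$$\binom M2\Big(\frac{c_2c_3}{2M}\Big)^2\Big(1-\frac{c_2}{2M}\Big)^{M-2}\ge c.$$
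Given them, the two columns $\lambda,\lambda'$ are independent with law $\nu_-$. Every other column has fewer than $k$ entries in $[0,1]$. The slack requirement is therefore
$$q_k^\lambda<q_{k+\Delta+1}^{\lambda'}\quad\text{and}\quad q_k^{\lambda'}<q_{k+\Delta+1}^\lambda.\tag{8}$$

Consider one column with law $\nu_-$. Given $W$, we have $1-q_k\sim\operatorname{Beta}(W-k+1,k)$. By (7) and Markov's inequality, $q_k\in[1-C/(n\delta),1]$ with probability at least $3/4$.

If $W>k$, then $\mathbb E[(1-q_k)^{-1}\mid W]=W/(W-k)$. The $W-k$ entries in $(q_k,1]$ are conditionally uniform there, and the $n-W$ larger entries are uniform on $(1,2]$. So the expected number of entries in $(q_k,q_k+y]$ is at most $ny$. This also holds if $W=k$. With $y=(\Delta+1)/(4n)$, Markov's inequality gives $q_{k+\Delta+1}>q_k+y$ with probability at least $3/4$.

Both properties hold with probability at least $1/2$. Cover $[1-C/(n\delta),1]$ by at most $C/(\delta(\Delta+1))$ disjoint intervals of length $y$. By the Cauchy–Schwarz inequality, with probability at least $c\delta(\Delta+1)$, two independent columns have both properties and their values of $q_k$ share an interval. This implies (8), so
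$$\mathbb P(\mathcal E)\ge c\delta(\Delta+1).\tag{9}$$

*Step 3: the selectors.* Let $\mathcal E'$ be the part of $\mathcal E$ on which the two contenders have different types. On $\mathcal E'$, let $J_\pm$ be the contender of type $\theta_\pm$. Elsewhere, let both selectors be the exact minimizer.

Given the matrix and marks in $\mathcal E$, the two types are independent fair coins. Exchanging them shows that $(\mathbf s,J_+,\mathbf 1_{\mathcal E'})$ and $(\mathbf s,J_-,\mathbf 1_{\mathcal E'})$ have the same law. Also, $\mathbb P(\mathcal E')=\mathbb P(\mathcal E)/2$. Lemma D.1 gives
$$2\sup_{P\in\mathcal P}\operatorname{CovGap}_P(T)\ge\delta\,\mathbb E[\psi(\tau(\mathbf s,J_+))\mathbf 1_{\mathcal E'}]-4\zeta.$$

By Hoeffding's inequality conditional on $W$, a marked column satisfies $q_{k_-}\ge p/4$ and $q_{k_+}\le2-\alpha/4$ except with probability $Ce^{-cn}$. The expected number of marked columns is at most one. Definition 2.2 and the coupling therefore give $\psi(\tau)\ge c$ on $\mathcal E'$, apart from an event of probability $\zeta+Ce^{-cn}$.

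By (9), $\mathbb P(\mathcal E')\ge c/\sqrt n$, so this exception is negligible for small $\zeta$ and $n\ge n_0$. The resulting lower bound is $c(\Delta+1)\delta^2$. ∎

## F Proof of Theorem 4.6

(a) For each $\lambda$, the coverage $U_\lambda$ at threshold $q_k^\lambda$ is the $k$-th of $n$ uniform order statistics. Bernstein's inequality gives
$$\mathbb P(|U_\lambda-p|>x+2/n)\le2\exp\Big(-\frac{nx^2}{2p(1-p)+C(x+1/n)}\Big).$$
A union bound and integration yield $\mathbb E\max_\lambda|U_\lambda-p|\le(1+o(1))\sigma_n$. This bounds the coverage gap of every tuner, and shows that the uncorrected rule is consistent.

(b) Fix $\eta\in(0,1)$, let $\delta=(1-\eta)\sigma_n$, and give each column type $\theta_\pm=p\pm\delta$ with equal probability. Let $\omega$ be the total mass of the minimum of the two column laws. Their likelihood ratio is monotone in $W$, so
$$\omega\ge\min\{\mathbb P_{\theta_-}(W\ge np),\ \mathbb P_{\theta_+}(W\le np)\}.$$
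Here $\delta\to0$ and $n\delta^2\to\infty$. By the binomial moderate deviation estimate, both probabilities equal
$$\exp\Big(-(1+o(1))\frac{n\delta^2}{2p(1-p)}\Big)=M^{-(1-\eta)^2+o(1)}.$$
Hence $M\omega\to\infty$. Now let $\eta\to0$ slowly enough that this remains true.

Mark a column when it is drawn from the common part of the two laws. This has probability $\omega$, and a marked column has a fair type independent of its entries. Let $\mathcal E'$ be the event that marked columns of both types exist. Then $\mathbb P(\mathcal E')\to1$.

On $\mathcal E'$, let $J_\pm$ be a uniformly random marked column of type $\theta_\pm$. Elsewhere, let both be the first column. Flipping the types of all marked columns shows that $(\mathbf s,J_\pm,\mathbf 1_{\mathcal E'})$ has the same law for both signs. Lemma D.1, with $\Delta=n$ and $\zeta=o(\delta)$, gives
$$\sup_{P\in\mathcal P}\operatorname{CovGap}_P(T)\ge\delta\,\mathbb E[\psi(\tau(\mathbf s,J_+))\mathbf 1_{\mathcal E'}]-o(\delta).$$

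Consistency and the coupling imply $F_{\theta_{J_+}}(\tau)\to p$ in probability. Since $\theta_\pm\to p$, and $F_p$ is strictly increasing on $[0,2]$ with $F_p(1)=p$, we get $\tau\to1$ in probability. The expectation above therefore tends to $1$. The lower bound is $(1-o(1))\sigma_n$. ∎
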